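# Log-Squared Estimation Regret for Online Probe Allocation in Smooth Network Tomography Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best division of a probing budget in network tomography depends on the link parameters that the probes are meant to estimate. We ask how much accuracy is lost because this allocation has to be learned. Consider any smooth, identifiable classical or quantum model with finitely many probes and outcomes, all of positive probability. We give an online algorithm whose total mean squared error after $T$ probes exceeds the Cramér–Rao bound of the optimal allocation by $O(\log^2T/T^2)$, uniformly over a compact convex parameter set. Learning therefore costs $O(\log^2T)$ probes, even if the optimal allocation is non-unique or discontinuous. The algorithm biases its estimate along the gradient of the optimal bound. Under one further condition, which holds for unicast probes on any topology, we determine the optimal worst-case cost, up to $o(\log^2T)$, among algorithms that do not know $T$. It has order $\log^2T$ whenever the optimal bound has a kink inside the parameter set. For a lossy link with one-way and round-trip probes, with success probability in an interval around $1/3$, the minimax excess error is $(1+o(1))\log^2T/(256T^2)$ even when $T$ is known. There the maximum likelihood estimator has worst-case excess error $\Omega(T^{-3/2})$ under every allocation rule.

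## I. Introduction

Network tomography recovers the parameters of individual links, such as loss rates [1] or quantum bit-flip rates [2], from probes sent between monitors. Different probes carry different information, and optimal experimental design prescribes how often each should be used [3]. The prescription depends on the unknown parameters, so it must be learned while probing.

Wang et al. [4] cast this as regret minimization. Their algorithm, OPAL, chases the estimated optimal allocation and reports the maximum likelihood estimate (MLE). They bound the design criterion of the realized allocation, with rates $\tilde O(T^{-1/2})$ for a classical star and $\tilde O(T^{-1/3})$ for a quantum star.

Two matters remain open. First, the practical objective is the mean squared error (MSE) of the estimate, which [4] examines only by simulation. Second, the analysis needs the optimal allocation to be Lipschitz in the parameters. This fails already for one lossy link: a round-trip probe is more informative than a one-way probe exactly when the success probability exceeds $1/3$. Rankings of quantum probes also reverse as the noise level changes [2], [5].

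Within distance $T^{-1/2}$ of such a *tie*, no algorithm can tell which probe is better. This suggests that about $\sqrt T$ probes must be wasted. We show that this is true for the allocation criterion, but false for the MSE.

### A. Contributions

We measure performance by the *estimation regret* $D_T$, the worst-case excess of the MSE over the optimal Cramér–Rao bound, multiplied by $T^2$. All results assume smoothness and identifiability (Condition 1). The network is fixed, and constants may depend on it.

▶ First, we design TILT, an explicit algorithm with $D_T=O(\log^2T)$ for any topology and any finite probe set (Theorem 1). It does not know $T$ and needs no assumption on the optimal allocation.

▶ Second, we find the leading term. A refinement of TILT achieves $D_T\le\Lambda(\log T)+o(\log^2T)$, where $\Lambda$ is given by a variational formula (Theorem 2). Under Condition 2, no algorithm that is unaware of $T$ improves on this (Theorem 3). The value $\Lambda(\log T)$ has order $\log^2T$ if there is an interior tie, and is $o(\log^2T)$ if there is no tie (Theorem 4).

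▶ Third, we show the limits of the existing approach (Theorem 5). At an interior tie, every algorithm has worst-case allocation regret $\Omega(T^{-1/2})$. In monotone one-link models with two tied probes, the MLE has $D_T=\Omega(\sqrt T)$ under every allocation rule. So does every estimator whose bias is uniformly $O(1/T)$.

▶ Finally, we verify the conditions for classical and quantum unicast networks and for the quantum multicast star. We exhibit ties and compute exact constants (Sections V and VI).

### B. Related Works

He et al. [3] developed Fisher-information designs for tomography, with an iterative rule that converges asymptotically. The closest work is [4], whose model we adopt. Zheng et al. [6] note that optimizing quantum probes requires the unknown parameters, and leave that problem open.

Locally optimal design goes back to Chernoff [7]. Li and Zhao [8] prove that greedy selection with the MLE is optimal to first order. Lane [9] studies second-order gains from adapting to ancillary statistics. Ning [10] gives finite-sample risk bounds for pilot-based quantum estimation. Li and Simchi-Levi [11] obtain second-order rates for unbiased estimators in semiparametric experiments. We know of no earlier polylogarithmic bound that is uniform across ties.

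Fontaine et al. [12] prove a lower bound for online A-optimal linear regression that reads $\Omega(\sqrt T)$ in our normalization. Neufeld et al. [13] obtain the same order for averaging Monte Carlo estimators. In those problems, the variances that determine the best allocation are separate nuisance parameters. In our setting they are functions of the parameters being estimated, and TILT exploits this.

Several of our tools are classical. Counting lost observations is due to Hodges and Lehmann [14]. The use of a small bias to redistribute risk, and its connection with eigenvalue problems, come from Stein [15], Bickel [16] and Levit [17]. Our lower bound starts from the van Trees inequality [18]. Our stagewise bias correction is a second-order U-statistic in the spirit of [19]. The main new idea is that a bias along the gradient of the optimal bound cancels the regret of the allocation.

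## II. Modeling and Formulation

### A. General Network Tomography

A network has $L$ links with unknown parameter vector $\mu\in\mathcal U$. The known set $\mathcal U\subset\mathbb R^L$ is compact and convex, with nonempty interior. There are $M$ probes. Probe $m$ returns an outcome $y$ from a finite set with probability $f_m(y;\mu)$, independently of the past. A quantum probe includes its measurement.

A *monotone one-link model* has $L=1$ and binary probes whose success probabilities $\nu_m(\mu)$ satisfy $\nu_m'>0$.

### B. Preliminaries of Optimal Experimental Design

Let $I_m(\mu)=\sum_y\nabla f_m\nabla f_m^\top/f_m$ be the Fisher information of probe $m$. For an allocation $\phi$ in the probability simplex, put

$$I(\mu;\phi)=\sum_m\phi_mI_m(\mu),\qquad F(\mu;\phi)=\operatorname{tr}I(\mu;\phi)^{-1},\qquad V(\mu)=\min_\phi F(\mu;\phi).$$

Thus $V(\mu)/T$ is the Cramér–Rao bound of the A-optimal allocation. By strict convexity of $I\mapsto\operatorname{tr}I^{-1}$, all optimal allocations have the same information matrix. We denote its inverse by $\Sigma(\mu)$. The first-order optimality conditions [21] say that the *gaps*

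$$\Delta_m(\mu)=V(\mu)-\operatorname{tr}\big(\Sigma(\mu)^2I_m(\mu)\big)$$

are nonnegative, and vanish on the support of every optimal allocation. Define the polytope

$$G(\mu)=\{\nabla_\mu F(\mu;\phi):\phi\text{ is optimal at }\mu\}.$$

By Danskin's theorem [22], the directional derivative of $V$ at $\mu$ is $x\mapsto\min_{g\in G(\mu)}\langle g,x\rangle$. We call $\mu$ a **tie** if $G(\mu)$ has more than one point, that is, if $V$ has a kink at $\mu$. An *interior tie* is one in the interior of $\mathcal U$.

### C. Online Experimental Design Problem and Objective

In round $t$, an algorithm chooses a probe $m_t$ using its history and private randomness. It observes the outcome and reports an estimate $\hat\mu_t\in\mathbb R^L$. It is *horizon-free* if its choices do not depend on the final budget $T$.

Let $\phi_T$ be the realized allocation. The allocation regret of [4] is $R_T=F(\mu;\phi_T)-V(\mu)$. Our objective is

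$$D_T=\sup_{\mu\in\mathcal U}\Big\{T^2\,\mathbb E_\mu|\hat\mu_T-\mu|^2-TV(\mu)\Big\}.$$

Since $V/T+D/T^2\approx V/(T-D/V)$, a regret of $D$ amounts to losing about $D/V$ probes.

## III. TILT: An Online Algorithm with a Tilted Estimate

TILT works in stages. Each stage uses the allocation that is optimal at the current estimate and produces a nearly unbiased new estimate. The stage estimates are averaged, and the average is then shifted.

Set $N_1=2$, $n_k=\lceil N_kk^{-1/3}\rceil$, $N_{k+1}=N_k+n_k$ and $\gamma_k=n_k/N_k$. The input $r_0>0$ is a sufficiently small constant depending only on the model and $\mathcal U$.

**Algorithm 1 (TILT).** Start from any $\bar\theta_1\in\mathcal U$. In stage $k=1,2,\dots$:

1. *Sweep.* Perform every probe once. Let $\check\mu_k\in\mathcal U$ be a least-squares fit of $(f_m(y;\cdot))_{m,y}$ to the outcome frequencies of the $k$ sweeps so far.
2. *Safeguard.* Put $u_k=\bar\theta_k$ if $|\bar\theta_k-\check\mu_k|\le r_0$, and $u_k=\check\mu_k$ otherwise.
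3. *Design.* Choose any allocation $\phi$ that is optimal at $u_k$. Set $g_k=\nabla_\mu F(u_k;\phi)$ and
$$\psi(m,y)=\Sigma(u_k)\nabla\log f_m(y;u_k),\qquad Q(v,w)=\tfrac12\sum_{m,y}\phi_m\,\psi(m,y)\,v^\top\nabla^2f_m(y;u_k)\,w.$$
4. *Probe.* Draw $n_k$ probes independently from $\phi$, and let $\psi_1,\dots,\psi_{n_k}$ be the resulting values of $\psi$. Put
$$\theta_k=u_k+\frac1{n_k}\sum_i\psi_i-\frac1{n_k(n_k-1)}\sum_{i\ne j}Q(\psi_i,\psi_j),\qquad \bar\theta_{k+1}=\frac{N_k\bar\theta_k+n_k\theta_k}{N_{k+1}}.$$

*Output at time $T$.* Let $K$ be the last stage with at least two probes in step 4. Replace $n_K$ by the number of such probes actually made, also in $\gamma_K$ and $N_{K+1}$. Report

$$\hat\mu_T=\bar\theta_{K+1}+\frac S{N_{K+1}},\qquad S=\frac12\sum_{k\le K}\gamma_kg_k.\tag{1}$$

We call $S$ the *tilt*. The algorithm solves only $K=O(\log^{3/2}T)$ design problems.

## IV. Analysis

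### A. Conditions on Network Tomography

**Condition 1 (Smoothness and identifiability).** On a neighborhood of $\mathcal U$, each $f_m(y;\cdot)$ is positive and $C^\infty$, and $\sum_mI_m\succ0$. The map $\mu\mapsto(f_m(y;\mu))_{m,y}$ is injective on $\mathcal U$.

**Condition 2 (Regular optimal covariance).** On an open convex neighborhood of $\mathcal U$, each entry of $\Sigma$ is a difference of two convex functions.

Condition 2 is needed only for the lower bound in Theorem 3. It allows the optimal allocation to jump. The following test applies to every example in this paper.

**Lemma 1.** Assume Condition 1. Suppose that, near $\mathcal U$, whether a subfamily of $\{I_m(\mu)\}$ is linearly independent does not depend on $\mu$. Then Condition 2 holds.

### B. Regret Bounds

**Theorem 1.** Under Condition 1, TILT satisfies $D_T\le C\log^2T$ for all large $T$.

Let $\mathcal P$ be the set of $C^\infty$ probability densities with compact support in the interior of $\mathcal U$. Define

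$$\Gamma(p)=\int\nabla V^\top\Sigma\,\nabla p,\qquad J(p)=\int\frac{|\Sigma\nabla p|^2}p,\qquad \Lambda(\lambda)=\sup_{p\in\mathcal P}\Big\{\frac\lambda2\Gamma(p)-J(p)\Big\}.$$

**Theorem 2.** Under Condition 1, the tilt in (1) can be replaced, without changing the probes, so that

$$D_T\le\Lambda(\log T)+O(\log^{15/8}T).$$

**Theorem 3.** Assume Condition 1. The bound

$$D_T\ge\Lambda(\log T)-O(\log^{3/2}T)$$

holds in each of the following cases.

- (a) Condition 2 holds, the algorithm is horizon-free, and $D_t$ is eventually at most some fixed power of $\log t$.
- (b) The model is a monotone one-link model, and the algorithm is arbitrary and may know $T$.

**Theorem 4.** Assume Condition 1 and let $\lambda\to\infty$.

- (a) If $\mathcal U$ contains no tie, then $\Lambda(\lambda)=o(\lambda^2)$.
- (b) If there is an interior tie, then $\Lambda(\lambda)=\Theta(\lambda^2)$.
- (c) Suppose each $G(\mu)$, $\mu\in\mathcal U$, is a point or a segment. Let $d$ be the difference of its endpoints, and put
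$$\kappa(\mu)=\frac{(d^\top\Sigma(\mu)d)^2}{64\,|\Sigma(\mu)d|^2},$$
with $\kappa=0$ if $d=0$. Then all limit points of $\Lambda(\lambda)/\lambda^2$ lie between $\sup_{\operatorname{int}\mathcal U}\kappa$ and $\sup_{\mathcal U}\kappa$.

**Theorem 5.** Assume Condition 1 and suppose there is an interior tie.

- (a) Every algorithm has $\sup_\mu\mathbb E_\mu R_T=\Omega(T^{-1/2})$.
- (b) In a monotone one-link model with two probes, every algorithm that reports the MLE has $D_T=\Omega(\sqrt T)$. So does every algorithm with $\sup_\mu|\mathbb E_\mu\hat\mu_T-\mu|=O(1/T)$.

**Implications.** *First*, an algorithm that violates the growth assumption of Theorem 3(a) has $\limsup D_T/\log^2T=\infty$. Hence, under Conditions 1 and 2,

$$\min_{\text{horizon-free algorithms}}\ \limsup_{T\to\infty}\ \frac{D_T-\Lambda(\log T)}{\log^2T}=0.$$

*Second*, allocation regret can be a misleading proxy for accuracy. At a tie it charges order $\sqrt T$ lost probes to every algorithm, including TILT, which loses only $O(\log^2T)$.

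*Third*, in the setting of Theorem 5(b), no improvement of the allocation rule can rescue the MLE. The estimator itself has to change.

**Proof overview.** Up to smaller terms, each probe of stage $k$ contributes the variance $V(u_k)-\langle g_k,u_k-\mu\rangle$. Near a tie, the second term has mean of order $N_k^{-1/2}$, and these means sum to $\sqrt T$. However, $g_k$ is correlated with the final estimation error, and the cross term created by the tilt cancels exactly this sum. What remains is $\mathbb EV(u_k)-V(\mu)$, which is at most $O(1/N_k)$ because $V$ is concave up to a quadratic. The price is $|S|^2=O(\log^2T)$.

For the lower bound, the gaps paid at distance $x$ from a tie add up to about $\min(xT,1/x)$. The van Trees inequality turns this function into the potential of an eigenvalue problem. A one-dimensional $1/|x|$ potential cut off at $T^{-1/2}$ has binding energy of order $\log^2T$ [20], which explains the rate. Complete proofs are in the appendices.

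## V. Case Study for Classical Network Tomography

**Unicast on any topology.** Let link $\ell$ deliver each packet independently with probability $\mu_\ell$, and let $\mathcal U\subset(0,1)^L$. Probe $m$ crosses link $\ell$ exactly $q_{m\ell}$ times, so it succeeds with probability $\nu_m=\prod_\ell\mu_\ell^{q_{m\ell}}$. Then

$$I_m=\frac{\nu_m}{1-\nu_m}\,\operatorname{diag}(\mu)^{-1}q_mq_m^\top\operatorname{diag}(\mu)^{-1}.$$

Condition 1 holds whenever the vectors $q_m$ span $\mathbb R^L$. Linear independence among the $I_m$ is the same as among the fixed matrices $q_mq_m^\top$, so Condition 2 holds by Lemma 1.

**One-way and round-trip probes.** On a single link, these two probes have inverse informations $\mu(1-\mu)$ and $(1-\mu^2)/4$. They cross at $\mu=1/3$, with slopes $1/3$ and $-1/6$, so $|d|=1/2$. If $1/3$ is interior to $\mathcal U$, Theorems 2, 3(b) and 4(c) give

$$\inf_{\text{all algorithms}}D_T=\Big(\frac1{256}+o(1)\Big)\log^2T.$$

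OPAL reports the MLE, so here it has $D_T=\Omega(\sqrt T)$ for every choice of its initial phase.

**Ties with one-way probes only.** Take three hops in series, where hop $i$ has two parallel links with parameters $\mu_{i0},\mu_{i1}$. Allow the eight end-to-end paths $x\in\{0,1\}^3$ and the four single-link probes of hops 2 and 3.

Put $c_x(\mu)=(-1)^{x_1+x_2+x_3}(1/\nu_x-1)$. Each entry of $q_xq_x^\top$ depends on at most two bits of $x$. Hence, for all $\mu$,

$$\sum_xc_xI_x=0,\qquad \sum_xc_x=\pi(\mu):=\prod_{i=1}^3\Big(\frac1{\mu_{i0}}-\frac1{\mu_{i1}}\Big).$$

When all links are equal, a symmetrized optimal allocation gives the eight paths equal weight. This weight is positive because hop 1 must be probed. So the entries of $\Sigma^{-1}$ that pair a hop-2 link with a hop-3 link are positive.

By continuity, they remain positive at a nearby $\mu^\circ$ with $\mu_{10}=\mu_{11}$, $\mu_{20}\ne\mu_{21}$ and $\mu_{30}\ne\mu_{31}$. An optimal allocation $\phi$ at $\mu^\circ$, symmetrized in hop 1, therefore uses all eight paths.

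Since $\pi(\mu^\circ)=0$, the allocation $\phi+\epsilon c$ is also optimal for small $\epsilon$. Differentiating $\sum_xc_xI_x=0$ shows that its gradient differs from that of $\phi$ by

$$\epsilon\sum_x\operatorname{tr}(\Sigma^2I_x)\nabla c_x=\epsilon V\nabla\pi(\mu^\circ)\ne0.$$

Thus $\mu^\circ$ is a tie. If it is interior to $\mathcal U$, the optimal horizon-free regret is $\Theta(\log^2T)$.

## VI. Case Study for Quantum Network Tomography

Let link $\ell$ be a bit-flip channel with no-flip probability $\mu_\ell$, and let $\mathcal U\subset(1/2,1)^L$.

**Multicast star.** The root-independent probes studied in [2], [4] have diagonal information matrices. The $\ell$-th entry of $I_m$ is $1/(\mu_\ell(1-\mu_\ell))$ for $\ell\ne m$, and zero for $\ell=m$. For $L\ge2$ these matrices are linearly independent, so both conditions hold and there is no tie. Theorems 2 and 4(a) give $T\cdot\mathrm{MSE}\le V+o(\log^2T/T)$ uniformly, even where some probes have optimal weight zero.

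**Unicast on any topology.** Send $|0\rangle$ along a route and measure it in the computational basis. With $z_\ell=2\mu_\ell-1$, the outcome is $0$ with probability $(1+\prod_\ell z_\ell^{q_{m\ell}})/2$. So $I_m$ is a positive multiple of $\operatorname{diag}(z)^{-1}q_mq_m^\top\operatorname{diag}(z)^{-1}$, and both conditions hold if the $q_m$ span $\mathbb R^L$.

On one link, a single pass and a round trip have inverse informations $(1-z^2)/4$ and $(1-z^4)/(16z^2)$. They cross at $z^2=1/3$, where their slopes in $\mu$ are $-z$ and $-5z/2$. Thus $d^2=3/4$. If this point is interior to $\mathcal U$, the minimax regret over all algorithms is $(3/256+o(1))\log^2T$.

## VII. Conclusion

In smooth identifiable tomography models with finitely many outcomes, learning the optimal allocation costs $O(\log^2T)$ probes in total MSE. Under Condition 2, the horizon-free cost is $\Lambda(\log T)+o(\log^2T)$ in the units of $D_T$.

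Three questions remain. We prove the matching lower bound for a known horizon only for monotone one-link models; in larger networks, reordering probes may help. Without ties, we do not resolve the regret below $o(\log^2T)$. Finally, we do not track how the constants grow with the network.

## Appendix A. Preliminary Lemmas

Fix a compact convex neighborhood $\mathcal U^+$ of $\mathcal U$ inside the neighborhoods of the conditions in force. Take $r_0$ small enough that every $u_k$ lies in $\mathcal U^+$.

Constants $c,C>0$ may change from line to line and never depend on $\mu$ or $T$. We write $\lambda=\log T$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\chi$ for a standard Gaussian vector in $\mathbb R^L$.

The uniform allocation shows that $V$ is bounded. Hence $\Sigma$ and $\Sigma^{-1}$ are bounded on $\mathcal U^+$.

For a square matrix $A$, put $\Phi(A,I)=2\operatorname{tr}A-\operatorname{tr}(AIA^\top)$, which is at most $\operatorname{tr}I^{-1}$. With $I=I(\mu;\phi)$ and $\Sigma=\Sigma(\mu)$, expansion gives

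$$\Phi(\Sigma+A,I)=V(\mu)+\sum_m\phi_m\Delta_m(\mu)+2\langle\mathrm{Id}-\Sigma I,A\rangle-\operatorname{tr}(AIA^\top).\tag{2}$$

**Lemma 2.** On $\mathcal U^+$, $\Sigma$ is $\frac12$-Hölder, and $G$ is bounded and has a closed graph. There are a constant $C_1$ and a concave Lipschitz function $W$ on $\mathbb R^L$ with $W=V-C_1|\cdot|^2$ on $\mathcal U^+$. For $g\in G(\mu)$, the vector $g-2C_1\mu$ is a supergradient of $W$ at $\mu$.

*Proof.* If $\phi$ is optimal at $\mu$, then $I(x;\phi)\succeq c\,\mathrm{Id}$ for $|x-\mu|\le c$. So $F(\cdot;\phi)$ has bounded derivatives there. Taylor's formula, with $C_1$ enlarged to cover distant points, gives

$$V(x)\le V(\mu)+\langle g,x-\mu\rangle+C_1|x-\mu|^2\qquad(x,\mu\in\mathcal U^+,\ g\in G(\mu)).\tag{3}$$

Let $W(x)$ be the infimum of $V(\mu)-C_1|\mu|^2+\langle g-2C_1\mu,x-\mu\rangle$ over all such $\mu$ and $g$. By (3), it has the stated properties. In particular $V$ is Lipschitz. Limits of optimal allocations are therefore optimal, so $G$ has a closed graph.

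For $\phi$ optimal at $\mu$ and $x$ nearby, $F(x;\phi)\le V(x)+C|x-\mu|$. Apply (2) at $x$, with $A$ a small multiple of $\mathrm{Id}-\Sigma(x)I(x;\phi)$. This gives $\|\mathrm{Id}-\Sigma(x)I(x;\phi)\|^2\le C|x-\mu|$. Since $I(x;\phi)=\Sigma(\mu)^{-1}+O(|x-\mu|)$, the Hölder bound follows. ∎

Cauchy–Schwarz, and the choice of one fixed density, now give for $\lambda\ge1$

$$|\Gamma(p)|\le C\sqrt{J(p)},\qquad -C\lambda\le\Lambda(\lambda)\le C\lambda^2.\tag{4}$$

**Lemma 3.** Let $\Psi$ be concave and Lipschitz on $\mathbb R^L$. Put $\Psi_r(x)=\mathbb E\Psi(x+r\chi)$ and $h_r=-\operatorname{tr}\nabla^2\Psi_r$. Let $\omega_r(x)$ be the diameter of the set of supergradients of $\Psi$ at points within $r$ of $x$. Then:

- (i) $\omega_r\le Crh_r$;
- (ii) $\int\omega_r\,p\le Cr\sqrt{J(p)}$ for $p\in\mathcal P$;
- (iii) $\nabla^2\Psi_{2r}(y)\preceq c\,\nabla^2\Psi_r(x)$ when $|y-x|\le r$.

*Proof.* Fix a supergradient $g$ at $x$. The function $B(z)=\Psi(x)+\langle g,z\rangle-\Psi(x+z)$ is convex and nonnegative, with $B(0)=0$. Gaussian integration by parts gives

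$$r^2h_r(x)=\mathbb E\langle\nabla B(r\chi),r\chi\rangle\ge\mathbb EB(r\chi).$$

For $|z|\le2r$, the value $B(z)$ is at most the average of $B$ over the ball of radius $r$ about $z$. It is therefore at most $C\,\mathbb EB(r\chi)$. Subgradients of $B$ on $|z|\le r$ have norm at most $r^{-1}\sup_{|z|\le2r}B$. This proves (i).

Next, $\int h_rp=\int\langle\nabla\Psi_r,\nabla p\rangle\le C\sqrt{J(p)}$, which gives (ii).

Finally, $-\nabla^2\Psi$ is a positive semidefinite matrix-valued measure. The Gaussian density with center $y$ and scale $2r$ dominates a constant times the one with center $x$ and scale $r$. This gives (iii). ∎

Unless stated otherwise, $h_r$ and $\omega_r$ refer to $\Psi=W$. Fix a supergradient $g_\mu$ of $W$ at $\mu$, and define

$$B_\mu(z)=W(\mu)+\langle g_\mu,z\rangle-W(\mu+z),\qquad H_\mu(\tau)=\mathbb EB_\mu\big(\sqrt\tau\,\Sigma(\mu)^{1/2}\chi\big).$$

For all $z,z'$,

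$$|B_\mu(z)-B_\mu(z')|\le\big(\omega_r(\mu)+C\,\mathbf 1\{\max(|z|,|z'|)>r\}\big)\,|z-z'|.\tag{5}$$

The next lemma is a standard form of Lindeberg's argument.

**Lemma 4.** Let $\sqrt n\,Y_i$, $0\le i\le n$, be a martingale from $0$ with bounded increments. Let $\Omega_i$ be the predictable covariation of $Y$. Suppose $\mathbb E\|\Omega_n-\Sigma\|\le\epsilon$ for a bounded deterministic $\Sigma\succeq0$. Then there is a coupling with $\mathbb E|Y_n-\Sigma^{1/2}\chi|\le C(\epsilon^{1/4}+n^{-1/6})$.

*Proof.* We may assume $0<\epsilon\le1$. Put $\Sigma'=\Sigma+\sqrt\epsilon\,\mathrm{Id}$, and let $\sigma$ be the last $i\le n$ with $\Omega_i\preceq\Sigma'$. By predictability, $\sigma$ is a stopping time. By Markov's inequality, $\mathbb P(\sigma<n)\le\sqrt\epsilon$.

With $\chi$ independent, set $Y_i'=Y_{i\wedge\sigma}+(\Sigma'-\Omega_{i\wedge\sigma})^{1/2}\chi$. Both $\mathbb E|Y_n'-Y_n|$ and $\mathbb E|Y_0'-\Sigma^{1/2}\chi|$ are $O(\epsilon^{1/4})$.

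Given the past, passing from $Y_{i-1}'$ to $Y_i'$ replaces, in law, a Gaussian increment by one with the same mean and covariance. Taylor's formula thus gives

$$|\mathbb E\varphi(Y_n')-\mathbb E\varphi(Y_0')|\le Cn^{-1/2}\sup\|\nabla^3\varphi\|.$$

Smooth a 1-Lipschitz $\varphi$ at scale $n^{-1/6}$ and apply Kantorovich duality. ∎

Fix a smooth bump density $\rho\in\mathcal P$ whose score $\nabla\log\rho$ has all moments under $\rho$. Let $G_\delta(\mu)$ be the convex hull of $\bigcup_{|x-\mu|\le\delta}G(x)$.

**Lemma 5.** Let $\mu\in\mathcal U$ and $g\in G_\delta(\mu)$ be random, with $\delta$ small. Let $z\sim\rho$ be independent of them. Then $\mu'=(1-\delta)\mu+\delta z$ has a density $p\in\mathcal P$, with score

$$s(\mu'):=\nabla\log p(\mu')=\delta^{-1}\mathbb E[\nabla\log\rho(z)\mid\mu'].$$

Moreover, $p+|\nabla p|\le C\delta^{-L-1}$, $\ \mathbb E\|\nabla^2\log p(\mu')\|\le C\delta^{-2}$, and

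$$\mathbb E|g-\nabla V(\mu')|^2\le C\delta\big(1+\sqrt{J(p)}\big).$$

*Proof.* The support claim follows from convexity of $\mathcal U$. The claims about derivatives follow by differentiating $p(x)=\delta^{-L}\mathbb E\rho((x-(1-\delta)\mu)/\delta)$. Finally, $|g-\nabla V(\mu')|$ is bounded, and is at most $\omega_{C\delta}(\mu')+C\delta$. Apply Lemma 3(ii). ∎

**Proof of Lemma 1.** Suppose $\sum c_mI_m=0$ is a nontrivial relation on the support of an optimal allocation. The gaps vanish there, so $\sum c_m=0$. Moving along $c$ preserves optimality and eventually shrinks the support. Hence some optimal allocation has a support $\mathcal S$ whose information matrices are independent.

For such $\mathcal S$, the function $F(\mu;\cdot)$ has positive definite Hessian on the convex set $\{\phi\in\mathbb R^{\mathcal S}:\sum\phi_m=1,\ I(\mu;\phi)\succ0\}$. By hypothesis, this holds for every $\mu$. So there is at most one critical point $\phi_{\mathcal S}(\mu)$. By the implicit function theorem, it exists on an open set of $\mu$ and is smooth there.

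An optimal allocation with support $\mathcal S$ equals $\phi_{\mathcal S}(\mu)$. If this occurs at points converging to $\mu^\circ$, a subsequential limit shows that $\phi_{\mathcal S}(\mu^\circ)$ exists. Thus, near any $\mu^\circ$, the continuous function $\Sigma$ agrees at each point with one of finitely many smooth functions.

On an open convex set, a continuous selection from finitely many differences of convex functions is again such a difference [23, Lemma 4.8]. A function that is locally such a difference is globally one [24]. ∎

## Appendix B. Detailed Proof of Theorem 1

For complete stages, $2\le n_k\le N_k$ and $\gamma_k=k^{-1/3}+O(1/N_k)$. Hence $\log N_k=\frac32k^{2/3}+O(k^{1/3})$. Writing $N=N_{K+1}$, we get

$$K=O(\lambda^{3/2}),\qquad |T-N|=O(K),\qquad \sum_{k\le K}\gamma_k=\lambda+O(\sqrt\lambda).\tag{6}$$

Also, $\sum_kN_k^{-c}<\infty$ for every $c>0$.

Put $e_k=u_k-\mu$, $X_k=N_k(\bar\theta_k-\mu)$ and $X=X_{K+1}$. Let $\mathcal F_k$ be the history before step 4 of stage $k$. We have $N(\hat\mu_T-\mu)=X+S$. By (6), a uniform upper bound of size $O(\lambda^2)$ on $\mathbb E|X+S|^2-NV(\mu)$ therefore also bounds $D_T$, up to an added $O(\lambda^{3/2})$.

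**Step 1. One stage.** Condition on $\mathcal F_k$, drop the index $k$, and put $x=\mu-u$. Expanding $f_m(y;\mu)$ about $u$ gives

$$\bar\psi:=\mathbb E\psi_1=x+Q(x,x)+O(|x|^3).$$

With $\zeta_i=\psi_i-\bar\psi$ and $\zeta_i'=\zeta_i-2Q(\bar\psi,\zeta_i)$,

$$X_{k+1}-X_k=\sum_i\zeta_i'-\frac1{n-1}\sum_{i\ne j}Q(\zeta_i,\zeta_j)+\beta_k,\tag{7}$$

where $\beta_k=n(\bar\psi-Q(\bar\psi,\bar\psi)-x)=O(n|x|^3)$.

The two sums are centered and orthogonal. The second term of (7) is $O(1)$ in every $L^q$, by Burkholder's inequality applied twice. The covariance of $\zeta_i'$ is $\Sigma(u)+O(|x|)$. Using $\mathbb E_u\psi\psi^\top=\Sigma(u)$, its trace is

$$V(u)+\sum_{m,y}\phi_m\Big[|\psi|^2\langle\nabla f_m,x\rangle-2\psi^\top\Sigma(u)\nabla^2f_m\,x\Big]+O(|x|^2).$$

The derivative of $F(\cdot;\phi)$ at $u$ in direction $x$ is $-\operatorname{tr}(\Sigma\,\partial_xI\,\Sigma)$. Differentiating $I=\sum\phi_m\nabla f_m\nabla f_m^\top/f_m$ shows that this equals the displayed sum. Therefore

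$$\mathbb E\big[|\zeta_i'|^2\mid\mathcal F_k\big]=V(u_k)-\langle g_k,e_k\rangle+O(|e_k|^2).\tag{8}$$

**Step 2. Moments.** By injectivity, compactness and Hoeffding's inequality, the event $\mathcal B_k=\{|\check\mu_k-\mu|>r_0/2\}$ has probability at most $Ce^{-ck}$. This decays faster than every power of $N_k$.

Outside $\mathcal B_k$, the safeguard gives $|e_k|\le\min(3r_0/2,|X_k|/N_k)$. So, for small $r_0$,

$$|\beta_k|\le\tfrac18\gamma_k|X_k|+Cn_k\mathbf 1_{\mathcal B_k}.$$

Burkholder's inequality yields, for $q\ge2$,

$$\|X_k\|_q\le C_q\sqrt{N_k}+\tfrac18\sum_{j<k}\gamma_j\|X_j\|_q.$$

Since $\sum_{j<k}\gamma_j\sqrt{N_j}\le3\sqrt{N_k}$, induction gives $\|X_k\|_q=O(\sqrt{N_k})$. Consequently $\mathbb P(u_k\ne\bar\theta_k)$ decays faster than every power of $N_k$, and

$$\|e_k\|_q+\|\beta_k\|_q=O(N_k^{-1/2}),\qquad \|X_k-N_ke_k\|_q=O(1).$$

In particular, $\sum_k\|\beta_k\|_1=O(1)$. Hence $|\mathbb Ee_k|=O(1/N_k)$. For the same reason, every bounded $\mathcal F_k$-measurable vector $\xi$ satisfies

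$$\mathbb E\langle X,\xi\rangle=N_k\,\mathbb E\langle e_k,\xi\rangle+O(\sup|\xi|).\tag{9}$$

**Step 3. Cancellation.** Step 2 gives $\mathbb E\langle X_k,\beta_k\rangle=O(1)$ and $n_k\mathbb E|e_k|^2=O(1)$. So (7) and (8) imply

$$\mathbb E|X|^2=NV(\mu)+\sum_{k\le K}n_k\,\mathbb E\big[V(u_k)-V(\mu)-\langle g_k,e_k\rangle\big]+O(K).\tag{10}$$

By (9), $2\mathbb E\langle X,S\rangle=\sum_kn_k\mathbb E\langle g_k,e_k\rangle+O(\lambda)$. This cancels the last term in the sum in (10).

By (3) and Step 2, $\mathbb EV(u_k)-V(\mu)\le C/N_k$. Hence

$$\mathbb E|X+S|^2\le NV(\mu)+\mathbb E|S|^2+O(\lambda^{3/2}).$$

Finally, $|S|\le C\lambda$ by (6). ∎

## Appendix C. Detailed Proof of Theorem 2

Put $N_0=1$, $\eta_k=\sqrt{N_k/N_{k-1}}-1$ and $r_k=N_k^{-0.49}$. We use the tilt $S=S_1+S_2+S_3$, where

$$S_1=\frac12\sum_{k\le K}(\gamma_k-\eta_k)g_k,\qquad S_2=C_2\sum_{k\le K}N_k^{-1/20}\,\nabla W_{2r_k}(u_k),\qquad S_3=a(u_K).$$

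The constant $C_2$ and the vector field $a$ are chosen below. Since $\eta_k=\gamma_{k-1}/2+O(\gamma_{k-1}^2)$ for $k\ge2$,

$$S_1=\frac14\sum_{k\le K}\gamma_kg_k+O(\sqrt\lambda),\qquad S_2=O(1).\tag{11}$$

**Step 1. Gaussian approximation.** By (7), $N_ke_k$ equals the martingale formed by all earlier $\zeta_i'$, up to $O(k)$ in $L^2$. By Lemma 2, the increments in stage $j$ have conditional covariance $\Sigma(\mu)+O(|e_j|^{1/2})$. Hence

$$N_k\,\mathbb Ee_ke_k^\top=\Sigma(\mu)+O(N_k^{-1/4}),\tag{12}$$

and Lemma 4 applies with $\epsilon=O(N_k^{-1/4})$. It couples $e_k$ with $N_k^{-1/2}\Sigma^{1/2}\chi$ within $O(N_k^{-1/2-1/16})$ in $L^1$.

Both vectors exceed $r_k/2$ in norm with probability smaller than every power of $1/N_k$. So (5) and Lemma 3(i) give, for $0\le b\le2$,

$$\big|\mathbb EB_\mu(be_k)-H_\mu(b^2/N_k)\big|\le CN_k^{-1-1/20}\big(1+h_{r_k}(\mu)\big).\tag{13}$$

**Step 2. Half of the tilt suffices.** By (9) and (10),

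$$\mathbb E|X|^2+2\mathbb E\langle X,S_1\rangle=NV(\mu)+\sum_k\mathcal T_k+O(K),$$

where $\mathcal T_k=-N_k\eta_k\mathbb E\langle g_k,e_k\rangle-n_k\mathbb E[V(\mu)-V(u_k)]$.

The vector $g_\mu-(g_k-2C_1u_k)$ is a subgradient of $B_\mu$ at $e_k$. Both $|\mathbb Ee_k|$ and $\mathbb E|e_k|^2$ are $O(1/N_k)$. Convexity therefore gives

$$\mathcal T_k\le N_k\,\mathbb E\big[B_\mu((1+\eta_k)e_k)-B_\mu(e_k)\big]-n_k\,\mathbb EB_\mu(e_k)+O(1).$$

Since $(1+\eta_k)^2/N_k=1/N_{k-1}$, (13) turns this into

$$\mathcal T_k\le N_kH_\mu(1/N_{k-1})-N_{k+1}H_\mu(1/N_k)+CN_k^{-1/20}h_{r_k}(\mu)+O(1).$$

The first two terms telescope, and $H_\mu\ge0$. So they sum to at most a constant.

The term $S_2$ absorbs the third. Indeed, $\langle e_k,\nabla W_{2r_k}(u_k)-\nabla W_{2r_k}(\mu)\rangle$ is never positive. By Lemma 3(iii), it is at most $c\,e_k^\top\nabla^2W_{r_k}(\mu)e_k$ when $|e_k|\le r_k$. With (9) and (12), this gives

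$$\mathbb E\langle X,\nabla W_{2r_k}(u_k)\rangle\le-c\,h_{r_k}(\mu)+C$$

for all large $k$. For the finitely many other $k$, it holds after enlarging $C$. Taking $C_2$ large, we obtain

$$\mathbb E|X|^2+2\mathbb E\langle X,S_1+S_2\rangle\le NV(\mu)+O(\lambda^{3/2}).\tag{14}$$

**Step 3. Reduction to a deterministic problem.** Put $\delta=\lambda^{-5/4}$. We consider fields

$$a(x)=\mathbb E\,\alpha((1-\delta)x+\delta z),\qquad z\sim\rho,$$

where $\alpha$ is measurable and $|\alpha|\le\lambda^{11/8}$. The $j$-th derivatives of $a$ are $O(\lambda^{11/8}\delta^{-j})$. By (9), (12) and Taylor's formula,

$$\mathbb E\langle X,S_3\rangle=\operatorname{tr}\big(\Sigma(\mu)\nabla a(\mu)\big)+O(\lambda^{11/8}).$$

Except with probability smaller than every power of $1/\lambda$, we have $|e_k|\le\lambda^{-3}$ for all $k\le K$ with $\log N_k\ge\sqrt\lambda$. The other stages have total weight $\sum\gamma_k=O(\sqrt\lambda)$. On this event, (11) gives

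$$S=a(\mu)+\tfrac\lambda4g+O(\sqrt\lambda)\quad\text{for some }g\in G_\delta(\mu).$$

Together with (14), this shows that $\mathbb E|X+S|^2-NV(\mu)$ is at most $O(\lambda^{15/8})$ plus

$$\max_{\mu\in\mathcal U,\ g\in G_\delta(\mu)}\Big\{2\operatorname{tr}\big(\Sigma(\mu)\nabla a(\mu)\big)+\big|a(\mu)+\tfrac\lambda4g\big|^2\Big\}.\tag{15}$$

**Step 4. Duality.** We show that some $\alpha$ makes (15) at most $\Lambda(\lambda)+O(\lambda^{15/8})$. The pairs $(\mu,g)$ form a compact set. The expression in braces is continuous in $(\mu,g)$ and convex in $\alpha$. By the minimax theorem [25], it suffices to bound its mean under an arbitrary law of $(\mu,g)$, with $\alpha$ allowed to depend on that law.

Take $\mu'$, $p$ and $s$ from Lemma 5, and put $\alpha_0=\Sigma s-\frac\lambda4\nabla V$. Every $L^q$ norm of $\alpha_0(\mu')$ is $O(1/\delta)=O(\lambda^{5/4})$. Let $\alpha=\alpha_0\mathbf 1\{|\alpha_0|\le\lambda^{11/8}\}$. Then $\|(\alpha-\alpha_0)(\mu')\|_2$ is smaller than every power of $1/\lambda$.

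Differentiating the kernel gives

$$\nabla a(\mu)=-\tfrac{1-\delta}\delta\,\mathbb E\big[\alpha(\mu')\nabla\log\rho(z)^\top\mid\mu\big].$$

Since $\|\Sigma(\mu)-\Sigma(\mu')\|\le C\sqrt\delta$, it follows that

$$2\mathbb E\operatorname{tr}\big(\Sigma(\mu)\nabla a(\mu)\big)=-2\mathbb E\langle\alpha,\Sigma s\rangle(\mu')+O(\delta^{-3/2})=\tfrac\lambda2\Gamma(p)-2J(p)+O(\lambda^{15/8}).$$

Jensen's inequality gives

$$\mathbb E\big|a(\mu)+\tfrac\lambda4g\big|^2\le\Big(\sqrt{J(p)}+\tfrac\lambda4\|g-\nabla V(\mu')\|_2\Big)^2+O(1).$$

Add the last two displays, and fix a large constant $C_3$. If $J(p)>C_3\lambda^2$, then (4) shows that the sum is at most $-\lambda^2\le\Lambda(\lambda)$ for large $\lambda$.

Otherwise, Lemma 5 gives $\|g-\nabla V(\mu')\|_2=O(\lambda^{-1/8})$. The sum is then at most $\frac\lambda2\Gamma(p)-J(p)+O(\lambda^{15/8})$, as required. ∎

## Appendix D. Detailed Proof of Theorem 3

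Condition 2 also holds in case (b), by Lemma 1. So, in both cases, each entry of $\Sigma$ on $\mathcal U^+$ is a difference of Lipschitz concave functions, which we extend to $\mathbb R^L$. In particular, $\Sigma$ is Lipschitz.

We consider times $e^{\sqrt\lambda}\le t\le T$, and $\tilde O$ hides powers of $\lambda$. Thus $\tilde O(t^{-c})=o(1)$ for each $c>0$.

**Step 1. The prior.** Choose $p_0$ within $1$ of the supremum defining $\Lambda(\lambda)$. By (4), $J(p_0)=O(\lambda^2)$. Apply Lemma 5 to $\mu^0\sim p_0$ with $\delta=\lambda^{-2}$. Take the smoothed point as the true parameter $\mu$, and call its density $p$.

Its score also equals $(1-\delta)^{-1}\mathbb E[\nabla\log p_0(\mu^0)\mid\mu]$. Hence $J(p)\le(1+C\delta)J(p_0)$, and

$$|\Gamma(p)-\Gamma(p_0)|\le C\lambda\big(\delta+\|\nabla V(\mu)-\nabla V(\mu^0)\|_2\big)=O(\sqrt\lambda).$$

Writing $\Gamma=\Gamma(p)$ and $J=J(p)$, we have

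$$\tfrac\lambda2\Gamma-J\ge\Lambda(\lambda)-O(\lambda^{3/2}),\qquad J=O(\lambda^2),\qquad \Gamma=O(\lambda).\tag{16}$$

Expectations now include $\mu\sim p$.

**Step 2. The van Trees identity.** Let $\mathcal H_t$ be the history, including the private randomness. Let $l_t$ be the log-likelihood, and put $P_t=pe^{l_t}$. Define

$$Z_t=\frac{\operatorname{div}(\Sigma P_t)}{P_t}=\Sigma\nabla l_t+\frac{\operatorname{div}(\Sigma p)}p,\qquad \mathrm{Gap}_t=\sum_{i\le t}\Delta_{m_i}(\mu),$$

where the divergence is taken row by row.

Integration by parts gives $\mathbb E\langle\hat\mu-\mu,Z_t\rangle=\mathbb EV$ for every $\mathcal H_t$-measurable $\hat\mu$. Given $\mu$, the score $\nabla l_t$ is a martingale. Hence

$$\mathbb E|Z_t|^2=t\,\mathbb EV-\mathbb E\,\mathrm{Gap}_t+J',\qquad J':=\int\frac{|\operatorname{div}(\Sigma p)|^2}p=J+O(\lambda).$$

Therefore

$$\mathbb E\big[t^2|\hat\mu-\mu|^2-tV\big]=\mathbb E|t(\hat\mu-\mu)-Z_t|^2+\mathbb E\,\mathrm{Gap}_t-J'.\tag{17}$$

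By (16) and (17), it suffices to prove

$$\mathbb E\,\mathrm{Gap}_T\ge\tfrac\lambda2\Gamma-O(\lambda^{3/2}).\tag{18}$$

**Step 3. Good algorithms track the optimal information.** Put

$$\bar\mu_t=\mathbb E[\mu\mid\mathcal H_t],\quad e_t=\bar\mu_t-\mu,\quad v_t=\Sigma(\mu)\nabla l_t/t,\quad \mathcal E_t=\mathrm{Id}-\Sigma(\mu)I(\mu;\phi_t).$$

We claim that

$$\|e_t-v_t\|_2=\tilde O(1/t),\qquad \|\mathcal E_t\|_2=\tilde O(t^{-1/2}).\tag{19}$$

The first bound also gives $\mathbb E|e_t|^2=O(1/t)$.

*Case (a).* The posterior mean has Bayes risk at most that of the algorithm. So, for $\hat\mu=\bar\mu_t$, the left side of (17) is at most $D_t\le\tilde O(1)$. Since $\mathrm{Gap}_t\ge0$, the first bound follows.

For the second, take a small $c_0>0$ and the bounded $\mathcal H_t$-measurable matrix

$$A=\Sigma(\bar\mu_t)+c_0\big(\mathrm{Id}-\Sigma(\bar\mu_t)I(\bar\mu_t;\phi_t)\big)=\Sigma(\mu)+c_0\mathcal E_t+O(|e_t|).$$

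Integration by parts in $\mu$ gives

$$0\le\mathbb E|te_t-A\nabla\log P_t|^2=t^2\mathbb E|e_t|^2-2t\,\mathbb E\operatorname{tr}A-\mathbb E\operatorname{tr}\big(A(\nabla^2\log P_t)A^\top\big).$$

Write $-\nabla^2l_t=tI(\mu;\phi_t)+\Xi_t$. Given $\mu$, the term $\Xi_t$ is a centered martingale with bounded increments. So $|\mathbb E\operatorname{tr}(A\Xi_tA^\top)|\le C\sqrt t\,\|A-\Sigma(\mu)\|_2$. Bounding $\nabla^2\log p$ by Lemma 5, we obtain

$$t\,\mathbb E\Phi(A,I(\mu;\phi_t))\le t\,\mathbb EV+C\sqrt t\,\|\mathcal E_t\|_2+\tilde O(1).$$

On the other hand, (2) gives $\Phi(A,I(\mu;\phi_t))\ge V+c\|\mathcal E_t\|^2-C|e_t|^2$. Hence $t\|\mathcal E_t\|_2^2=\tilde O(1)$.

*Case (b).* By (4), we may assume $D_T\le C\lambda^2$. Then (17) at time $T$ gives $\mathbb E\,\mathrm{Gap}_t\le\mathbb E\,\mathrm{Gap}_T=O(\lambda^2)$. For one link,

$$\mathcal E_t=\mathrm{Gap}_t/(tV)\in[0,1],$$

which proves the second bound.

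Let $\mu^{\mathrm{ML}}$ maximize $l_t$ on $\mathcal U$. Write $l_t'(x)$ as a martingale $\mathcal N_t(x)$ plus its compensator. Since $\nu_m'>0$, the compensator multiplied by $x-\mu$ is at most $-ct(x-\mu)^2$. Also,

$$\sup_x|\mathcal N_t(x)|\le|\mathcal N_t(\mu)|+\int_{\mathcal U}|\mathcal N_t'|,$$

which is $O(\sqrt t)$ in every $L^q$. The optimality condition $l_t'(\mu^{\mathrm{ML}})(\mu^{\mathrm{ML}}-\mu)\ge0$ then gives $\|\mu^{\mathrm{ML}}-\mu\|_q=O(t^{-1/2})$.

Put $\tilde\mu=\mu^{\mathrm{ML}}+l_t'(\mu^{\mathrm{ML}})/(tI(\mu^{\mathrm{ML}};\phi_t))$. Expand $l_t'$ about $\mu$, using $l_t''(\mu)=-tI(\mu;\phi_t)+O_{L^q}(\sqrt t)$ and $l_t'''=O(t)$. Uniformly over $\mu$ and over allocation rules, this gives

$$t(\tilde\mu-\mu)=\frac{l_t'(\mu)}{I(\mu;\phi_t)}+O_{L^2}(1)=Vl_t'(\mu)+\frac{\mathcal E_t\,l_t'(\mu)}{I(\mu;\phi_t)}+O_{L^2}(1).\tag{20}$$

By Azuma's inequality, $|l_t'(\mu)|\le\lambda\sqrt t$ except with probability $2e^{-c\lambda^2}$. So $\|t(\tilde\mu-\mu)-Z_t\|_2=\tilde O(1)$. By (17), the posterior mean minimizes this norm. This proves (19).

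**Step 4. Two consequences of tracking.** Put $r=t^{-0.49}$ and $\mathcal A=\{\max(|e_t|,|v_t|)>r\}$. By Azuma's inequality, $\mathbb P(|v_t|>r/2\mid\mu)$ is smaller than every power of $1/t$. With (19), this gives

$$\mathbb P(\mathcal A)=\tilde O(1/t),\qquad \|e_t\mathbf 1_{\mathcal A}\|_2=\tilde O(t^{-0.99}).$$

For any fixed Lipschitz concave $\Psi$, Lemma 3(ii) gives $\mathbb E\omega_r=\tilde O(r)$. Since $\omega_r$ is bounded, also $\|\omega_r\|_2=\tilde O(\sqrt r)$.

Apply this to the concave parts of the entries of $\Sigma$. The error at $\mu$ of a tangent plane taken at $\bar\mu_t$ is at most $r\omega_r(\mu)+C|e_t|\mathbf 1_{\mathcal A}$. The linear term has conditional mean zero. This gives the first consequence:

$$\big\|\mathbb E[\Sigma(\mu)\mid\mathcal H_t]-\Sigma(\bar\mu_t)\big\|_2=\tilde O(t^{-2/3}).\tag{21}$$

The second consequence is

$$\mathbb E[V(\bar\mu_t)-V(\mu)]\ge\frac\Gamma{2t}-\frac Ct.\tag{22}$$

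To prove it, let $0\le b\le1$. By (5) and Cauchy–Schwarz,

$$\mathbb E|B_\mu(be_t)-B_\mu(bv_t)|=\tilde O(\sqrt r/t+t^{-3/2}).$$

Given $\mu$, the predictable covariation of $\sqrt t\,v_t$ is $\Sigma-\mathcal E_t\Sigma$. If $\mathbb E[\|\mathcal E_t\|\mid\mu]\le t^{-1/5}$, then Lemma 4 and (5) give

$$\big|\mathbb E[B_\mu(bv_t)\mid\mu]-H_\mu(b^2/t)\big|\le C\omega_r(\mu)\,t^{-0.55}+Ct^{-2}.$$

By (19), the remaining $\mu$ have prior mass $\tilde O(t^{-3/5})$. For them, both terms on the left are $O(t^{-1/2})$. Thus

$$\mathbb EB_\mu(be_t)=\mathbb EH_\mu(b^2/t)+\tilde O(t^{-1.04}).\tag{23}$$

Let $\mathsf H=-\nabla^2W$. This is a positive semidefinite matrix-valued measure with bounded mass on unit balls. Let $\varphi_\Omega$ denote the centered Gaussian density with covariance $\Omega$. The heat equation gives

$$\frac d{d\tau}\mathbb EH_\mu(\tau)=\frac12\int\Big\langle\int p(\mu)\Sigma(\mu)\varphi_{\tau\Sigma(\mu)}(y-\mu)\,d\mu,\ \mathsf H(dy)\Big\rangle.$$

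For $y\in\mathcal U^+$, the inner integral is $p(y)\Sigma(y)+\tilde O(\sqrt\tau)$. Indeed, $p\Sigma$ is bounded by $\tilde O(1)$ and is $\tilde O(1)$-Lipschitz, and

$$|\varphi_{\tau\Sigma(\mu)}-\varphi_{\tau\Sigma(y)}|\le C|\mu-y|\,\varphi_{C\tau\mathrm{Id}}.$$

Points $y\notin\mathcal U^+$ contribute $O(e^{-c/\tau})$ in total. Integrating from $\tau=0$,

$$\mathbb EH_\mu(\tau)=\frac\tau2\Gamma'+\tilde O(\tau^{3/2}),\qquad \Gamma'=\int\langle\nabla W,\operatorname{div}(\Sigma p)\rangle=\Gamma+O(1).\tag{24}$$

Let $\bar g$ be a supergradient of $W$ at $\bar\mu_t$. Then $\mathbb E\langle\bar g,e_t\rangle=0$, and $g_\mu-\bar g$ is a subgradient of $B_\mu$ at $e_t$. With $\eta=1/\lambda$,

$$\begin{aligned}\mathbb E[W(\bar\mu_t)-W(\mu)]&=\mathbb E\big[\langle g_\mu-\bar g,e_t\rangle-B_\mu(e_t)\big]\\&\ge\mathbb E\Big[\frac{B_\mu(e_t)-B_\mu((1-\eta)e_t)}\eta-B_\mu(e_t)\Big]=\frac{(1-\eta)\Gamma'}{2t}+o(1/t).\end{aligned}$$

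The last equality uses (23) and (24). Replacing $W$ by $V$ changes the left side by $-C_1\mathbb E|e_t|^2=O(1/t)$. Since $\eta\Gamma'=O(1)$, this proves (22).

**Step 5. Summing the gaps.** Consider a block of rounds $(N_k,N_{k+1}]$ with both endpoints in $[e^{\sqrt\lambda},T]$. Put $t=N_{k+1}$, and let $\phi$ be the empirical allocation within the block. By (2),

$$\sum_m\phi_m\Delta_m(\mu)=\Phi(\Sigma(\mu),I(\mu;\phi))-V(\mu).$$

Expand $(A,x)\mapsto\Phi(A,I(x;\phi))$ about $(\Sigma(\bar\mu_t),\bar\mu_t)$. The terms are as follows.

- The constant term is at least $V(\bar\mu_t)$, by (2).
- The term linear in $\mu-\bar\mu_t$ has conditional mean zero given $\mathcal H_t$.
- The other linear term is $2\langle\mathcal R,\Sigma(\mu)-\Sigma(\bar\mu_t)\rangle$, where $\mathcal R=\mathrm{Id}-\Sigma(\bar\mu_t)I(\bar\mu_t;\phi)$ is $\mathcal H_t$-measurable.
- The remainder is $O(|e_t|^2)$, since $\Sigma$ is Lipschitz.

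Applying (19) at both ends of the block gives $n_k\|\mathcal R\|_2=\tilde O(\sqrt t)$. By (21) and (22), the expected sum of the gaps in the block is therefore at least

$$\frac{n_k}{N_{k+1}}\Big(\frac\Gamma2-C\Big)-\tilde O(t^{-1/6}).$$

There are $O(\lambda^{3/2})$ such blocks, and their weights $n_k/N_{k+1}$ sum to $\lambda+O(\sqrt\lambda)$. All other gaps are nonnegative, and $\Gamma=O(\lambda)$. This proves (18). ∎

## Appendix E. Detailed Proof of Theorem 4

**Lower bounds.** Let $\mu^\circ$ be an interior tie. Put $\Sigma_0=\Sigma(\mu^\circ)$ and $V_0(x)=\min_{g\in G(\mu^\circ)}\langle g,x\rangle$. For a smooth compactly supported density $q$, set

$$\Gamma_0=\int\nabla V_0^\top\Sigma_0\nabla q=\int q\,\langle\Sigma_0,-\nabla^2V_0\rangle,\qquad J_0=\int\frac{|\Sigma_0\nabla q|^2}q.$$

Use the density $p(\mu)=(b\lambda)^Lq(b\lambda(\mu-\mu^\circ))$, with $b>0$. Gradients of convergent concave functions converge almost everywhere. Applied to the rescalings of $W$, this gives $\nabla V(\mu^\circ+x/(b\lambda))\to\nabla V_0(x)$ for almost every $x$.

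Dominated convergence yields $\liminf\Lambda(\lambda)/\lambda^2\ge b\Gamma_0/2-b^2J_0$. Optimizing over $b$,

$$\liminf\Lambda(\lambda)/\lambda^2\ge\Gamma_0^2/(16J_0).$$

The function $V_0$ is concave and not affine, so $\Gamma_0>0$ when $q$ is positive on a large ball. Together with (4), this proves (b).

If $G(\mu^\circ)$ is a segment, then $V_0$ is a linear function minus $\frac12|\langle d,x\rangle|$. Put $n=d/|d|$. Take $q$ to be a density $q_1$ in the coordinate $\langle n,x\rangle$, multiplied by an increasingly spread-out density in the orthogonal coordinates. Then

$$\Gamma_0=|d|\,q_1(0)\,n^\top\Sigma_0n,\qquad J_0\to|\Sigma_0n|^2\int\frac{q_1'^2}{q_1}.$$

Let $\sqrt{q_1}$ approach $(\frac12e^{-|\cdot|})^{1/2}$ in the Sobolev space $H^1$. Then $\Gamma_0^2/(16J_0)\to\kappa(\mu^\circ)$, which is the lower bound in (c).

**Upper bounds.** Assume the hypothesis of (c), and put $\bar\kappa=\sup_{\mathcal U}\kappa$. At a tie, set $\vartheta=d^\top\Sigma d/|\Sigma d|^2$. The vector $\vartheta\Sigma^2d-\Sigma d$ is orthogonal to $d$, so it equals $Ad$ for some antisymmetric matrix $A$. At other points, take $A=0$.

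Let $w$ be the image of the midpoint of $G(\mu)$ under $\Sigma+A$. Then

$$\big|\Sigma^{-1}\big((\Sigma+A)g-w\big)\big|\le4\sqrt{\kappa(\mu)}\qquad\text{for all }g\in G(\mu).$$

Fix $\epsilon>0$. By Lemma 2, the same pair $(A,w)$ satisfies this inequality at nearby points, with right side $4\sqrt{\bar\kappa}+\epsilon$. The constraint is convex in $(A,w)$. A partition of unity therefore gives smooth fields $A(\mu)$ and $w(\mu)$, with $A$ antisymmetric, that satisfy it throughout $\mathcal U$.

Integration by parts gives $|\int\langle A\nabla V-w,\nabla p\rangle|\le C_\epsilon$, because antisymmetry removes the second derivatives of $V$. By Cauchy–Schwarz,

$$\Gamma(p)\le(4\sqrt{\bar\kappa}+\epsilon)\sqrt{J(p)}+C_\epsilon.$$

Hence $\Lambda(\lambda)\le(4\sqrt{\bar\kappa}+\epsilon)^2\lambda^2/16+C_\epsilon\lambda$. This completes (c). The case $\bar\kappa=0$, with (4), gives (a). ∎

## Appendix F. Detailed Proof of Theorem 5

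Let $\mu^\circ$ be an interior tie. For two parameters at distance $x$, each probe contributes Kullback–Leibler divergence at most $Cx^2$. By Pinsker's inequality, the laws of the first $\lfloor c/x^2\rfloor$ rounds are then within total variation distance $1/2$.

**(a)** Let $d$ be the difference of two distinct points of $G(\mu^\circ)$. Put $\mu_\pm=\mu^\circ\pm\epsilon d$ with $\epsilon=c/\sqrt T$. By (3),

$$V(\mu_+)+V(\mu_-)\le2V(\mu^\circ)-\epsilon|d|^2+C\epsilon^2.$$

If an allocation $\phi$ has regret at most $1$ at $\mu_+$, then $F(\cdot;\phi)$ has bounded second derivatives near $\mu^\circ$. In that case,

$$F(\mu_+;\phi)+F(\mu_-;\phi)\ge2V(\mu^\circ)-C\epsilon^2.$$

So, for large $T$, the two regrets of every allocation sum to at least $\epsilon|d|^2/2$. The total variation bound gives $\mathbb E_{\mu_+}R_T+\mathbb E_{\mu_-}R_T\ge\epsilon|d|^2/4$.

**(b)** Here $I_1(\mu^\circ)=I_2(\mu^\circ)$ and $I_1'(\mu^\circ)\ne I_2'(\mu^\circ)$. Put

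$$w(\mu)=\mathbb E_\mu\mathrm{Gap}_T,\qquad \beta(\mu)=T(\mathbb E_\mu\hat\mu_T-\mu).$$

Expanding $\mathbb E_\mu(T(\hat\mu_T-\mu)-Vl_T')^2\ge0$ gives the Cramér–Rao inequality in the form

$$D_T\ge w+2V\beta'.\tag{25}$$

For a small constant $x_0$ and $|\mu-\mu^\circ|\le x_0$, both kinds of estimator satisfy

$$|\beta(\mu)|\le C+C\sqrt{|\mu-\mu^\circ|\,w(\mu)}.\tag{26}$$

This is immediate when the bias is $O(1/T)$.

The MLE equals $\tilde\mu$ in (20) unless it is an endpoint of $\mathcal U$. That event has probability smaller than every power of $1/T$. Hence (20) gives $|\beta|\le C+C\sqrt T\|\mathcal E_T\|_2$. Since $0\le\mathcal E_T\le C|\mu-\mu^\circ|$ and $\mathbb E_\mu\mathcal E_T=w/(TV)$, (26) follows.

Define $y(x)=\int_{\mu^\circ-x}^{\mu^\circ+x}w/V$ and $x_1=\min\{x_0,1/\max(D_T,1)\}$. Divide (25) by $V$, integrate, and use (26). This gives

$$y(x)\le C+C\sqrt{xy'(x)}\qquad(0<x\le x_1).$$

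Now let $T^{-1/2}\le x\le x_0$. One probe has gap at least $cx$ at $\mu^\circ+x$, and the other has gap at least $cx$ at $\mu^\circ-x$. The total variation bound for the first $\lfloor c/x^2\rfloor$ rounds yields

$$w(\mu^\circ+x)+w(\mu^\circ-x)\ge c/x,\qquad\text{and so}\qquad xy'(x)\ge c.$$

Combining the two inequalities, $xy'\ge c(1+y^2)$ for $T^{-1/2}\le x\le x_1$. If this interval is nonempty, $\arctan y$ increases across it by at least $c\log(x_1\sqrt T)$. The increase is at most $\pi/2$, so $x_1\le CT^{-1/2}$ in either case. For large $T$, this means $D_T\ge c\sqrt T$. ∎
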